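\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\def\P{{\mathbb P}}
\def\G{{\mathscr G}}
\def\W{{\mathscr W}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{An elementary proof of Ervedoza's theorem on approximate controllability with linear projection constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ervedoza proved that, under a suitable unique continuation property, the linear system $y'=Ay+Bu$ can be approximately controlled while prescribing exactly the projection of the control on a closed subspace, together with finite dimensional projections of the trajectory and of the final state. We give a short proof of this theorem, with unchanged assumptions and conclusion. It uses no minimization and no weak compactness: unique continuation shows that one linear map has dense range, and a finite dimensional correction makes the constraints exact. We also give short proofs of his exact and null controllability theorems, under their respective observability and dimension assumptions. Finally, an example shows that the unique continuation property and ordinary null controllability together do not imply null controllability with constraints.
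\end{abstract}

\section{Introduction}

We fix a time $T>0$ and consider the control system
\begin{equation}\label{Eq}
y'=Ay+Bu \quad\text{in }(0,T),\qquad y(0)=y_0,
\end{equation}
with $y_0\in H$ and $u\in L^2(0,T;U)$. The hypotheses are those of Ervedoza \cite{Erv}:
\begin{itemize}
\item[(H1)] $H$ is a real Hilbert space, on which $A$ generates a $C_0$ semigroup $(S(t))_{t\geq0}$.
\item[(H2)] $U$ is a real Hilbert space and $B:U\to H$ is linear and bounded.
\item[(H3)] $\G\subset L^2(0,T;U)$ is a closed subspace.
\item[(H4)] $\W\subset L^2(0,T;H)$ is a closed subspace.
\item[(H5)] $E\subset H$ is a subspace of finite dimension.
\end{itemize}
We write $\P_\G$, $\P_\W$, $\P_E$ for the orthogonal projections on these subspaces. Scalar products and norms without a subscript are those of $L^2(0,T;U)$ or $L^2(0,T;H)$. Product spaces carry their Hilbert norm, and all solutions are mild solutions.

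Given $g_*\in\G$ and $w_*\in\W$, the problem is to steer the state to a target, or close to it, subject to
\begin{equation}\label{Constraints}
\P_\G u=g_*,\qquad \P_\W y=w_*.
\end{equation}
The relevant condition, identified in \cite{Erv}, concerns the adjoint equation
\begin{equation}\label{Adj}
z'+A^*z=w\quad\text{in }(0,T),\qquad z(T)=z_T.
\end{equation}
It is the following unique continuation property:
\begin{equation}\label{UC}\tag{UC}
\text{if $(z_T,w)\in H\times\W$ and the solution of \eqref{Adj} satisfies $B^*z\in\G$, then $z_T=0$ and $w=0$.}
\end{equation}
In \cite{Erv} the conclusion also includes the vanishing of $g=B^*z$, which is then automatic. Our main purpose is to give an elementary proof of the following result, which is \cite[Theorem 1.1]{Erv}.

\begin{theorem}[Approximate controllability]\label{Thm-Approx}
Assume (H1)--(H5) and \eqref{UC}, and let $\W$ be finite dimensional. For all $y_0,y_1\in H$, $g_*\in\G$, $w_*\in\W$ and $\varepsilon>0$, there is $u\in L^2(0,T;U)$ such that $u$ and the solution $y$ of \eqref{Eq} satisfy \eqref{Constraints} and
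\begin{equation}\label{Final}
\norm{y(T)-y_1}_H\leq\varepsilon,\qquad \P_Ey(T)=\P_Ey_1.
\end{equation}
\end{theorem}

The space $\G$ may have infinite dimension. Theorem \ref{Thm-Approx} is proved in Section \ref{Sec-Approx}.

The proof in \cite{Erv} follows the variational method of \cite{FPZ,Zua}. It introduces a non-smooth functional of four variables, on $H\times\G\times\W\times L^2(0,T;H)$. Coercivity is proved by contradiction, by extracting weak limits of a renormalized sequence and then showing that each component converges strongly. The control is recovered from the optimality conditions, with a separate argument when the functional is not differentiable at its minimizer.

We need none of these steps. Writing $u=g_*+v$ with $v\in\G^\perp$ disposes of the only constraint that may be infinite dimensional. Property \eqref{UC} then says that the linear part of $v\mapsto(y(T),\P_\W y)$ has dense range. The remaining equalities are finite in number, and we enforce them by solving a finite linear system.

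Both tools are classical, and our contribution is the reduction of Theorem \ref{Thm-Approx} to them. For the duality between dense range and unique continuation, see \cite{DR,TW}. The fact that one can approximate from a dense subspace while matching finitely many continuous linear forms is contained in a theorem of Yamabe \cite{Yam}; see also Deutsch \cite{Deu}. The correction \eqref{Correction} below is the usual proof of this fact, written out in full.

When $\G=\{0\}$ and $\W=\{0\}$, Theorem \ref{Thm-Approx} is the known passage from approximate to finite-approximate controllability, for which we refer to Zuazua \cite{Zua} and Lions and Zuazua \cite{LZ}. Mahmudov \cite{Mah18,Mah26} studies this passage by means of regularized resolvents. Closest to our presentation is the work of Ervedoza, Lissy and Privat \cite[Section 2.1 and Remark 1.5]{ELP}. They treat the approximate control of boundary traces for a coupled heat system as a dense range problem, and observe that a finite dimensional projection can be prescribed as well. We do not know of an earlier non-variational proof of Theorem \ref{Thm-Approx} itself.

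The same correction gives the exact controllability result \cite[Theorem 1.2]{Erv}, without the compactness argument used there.

\begin{theorem}[Exact controllability]\label{Thm-Exact}
Assume (H1)--(H4) and \eqref{UC}, and let $\G$ and $\W$ be finite dimensional. Suppose that, for some $C>0$, all solutions of \eqref{Adj} with $w=0$ satisfy
\begin{equation}\label{Obs-T}
\norm{z_T}_H\leq C\norm{B^*z}.
\end{equation}
For all $y_0,y_1\in H$, $g_*\in\G$ and $w_*\in\W$, there is $u\in L^2(0,T;U)$ such that $u$ and the solution $y$ of \eqref{Eq} satisfy \eqref{Constraints} and $y(T)=y_1$.
\end{theorem}

For null controllability, the Riesz representation theorem is enough.

\begin{theorem}[Null controllability]\label{Thm-Null}
Assume (H1)--(H4). Suppose that, for some $C>0$ and all $(z_T,g,w)\in H\times\G\times\W$, the solution of \eqref{Adj} satisfies
\begin{equation}\label{Obs-0}
\norm{(z(0),g,w)}_{H\times\G\times\W}\leq C\norm{B^*z-g}.
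\end{equation}
For all $y_0\in H$, $g_*\in\G$ and $w_*\in\W$, there is $u\in L^2(0,T;U)$ such that $u$ and the solution $y$ of \eqref{Eq} satisfy \eqref{Constraints} and $y(T)=0$.
\end{theorem}

This contains \cite[Theorem 1.4]{Erv}. The hypothesis there is that, for all $(z_T,g,w,f)\in H\times\G\times\W\times L^2(0,T;H)$, the solution of $z'+A^*z=f$, $z(T)=z_T$, satisfies
\[
\norm{(z(0),g,w,f)}_{H\times\G\times\W\times L^2(0,T;H)}\leq C\big(\norm{B^*z+g}+\norm{f+w}\big).
\]
Applied to $(z_T,-g,-w,w)$, this inequality gives \eqref{Obs-0}. It is asked in \cite{Erv}, before Proposition 1.5, whether the inequality follows from \eqref{UC} and the usual estimate
\begin{equation}\label{Obs-Usual}
\norm{z(0)}_H\leq C\norm{B^*z}\quad\text{for all solutions of \eqref{Adj} with $w=0$.}
\end{equation}
We shall see that it does not, even when $\dim\G=1$ and $\W=\{0\}$.

\medskip
{\bf Outline.} Section \ref{Sec-Approx} contains the whole proof of Theorem \ref{Thm-Approx}. Theorems \ref{Thm-Exact} and \ref{Thm-Null} are proved in Sections \ref{Sec-Exact} and \ref{Sec-Null}. Section \ref{Sec-Example} gives the counterexample just announced, and Section \ref{Sec-Further} collects two comments.

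\section{Approximate controllability: Proof of Theorem \ref{Thm-Approx}}\label{Sec-Approx}

\subsection{The duality identity}

The solutions of \eqref{Eq} and \eqref{Adj} are
\[
y(t)=S(t)y_0+\int_0^tS(t-s)Bu(s)\,ds,\qquad
z(s)=S(T-s)^*z_T-\int_s^TS(t-s)^*w(t)\,dt.
\]
These formulas and Fubini's theorem give
\begin{equation}\label{Duality}
\langle y(T),z_T\rangle_H-\langle y,w\rangle=\langle y_0,z(0)\rangle_H+\langle u,B^*z\rangle.
\end{equation}
From now on, $y_v$ denotes the solution of \eqref{Eq} with control $v$ and initial datum $0$.

\subsection{Proof of Theorem \ref{Thm-Approx}}

Define the linear maps
\[
L:\G^\perp\to H\times\W,\quad Lv=(y_v(T),\P_\W y_v),
\qquad
P:H\times\W\to E\times\W,\quad P(h,w)=(\P_Eh,w).
\]
Let $y_*$ solve \eqref{Eq} with initial datum $y_0$ and control $g_*$, and set $x=(y_1-y_*(T),\,w_*-\P_\W y_*)$. For $v\in\G^\perp$, the control $u=g_*+v$ satisfies $\P_\G u=g_*$, and its trajectory $y=y_*+y_v$ satisfies
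\[
x-Lv=(y_1-y(T),\,w_*-\P_\W y).
\]
It is therefore enough to find $v\in\G^\perp$ such that
\begin{equation}\label{Goal}
\norm{x-Lv}_{H\times\W}\leq\varepsilon\qquad\text{and}\qquad PLv=Px.
\end{equation}

\emph{Step 1: $L$ has dense range.} Let $(z_T,-w)\in H\times\W$ be orthogonal to the range of $L$, and let $z$ solve \eqref{Adj}. By \eqref{Duality}, for all $v\in\G^\perp$,
\[
0=\langle y_v(T),z_T\rangle_H-\langle y_v,w\rangle=\langle v,B^*z\rangle.
\]
Hence $B^*z\in\G^{\perp\perp}=\G$, and \eqref{UC} gives $z_T=0$ and $w=0$.

\smallskip
\emph{Step 2: correction.} By Step 1, the range of $PL$ is a dense subspace of the finite dimensional space $E\times\W$. So $PL$ is onto and has a linear right inverse $R:E\times\W\to\G^\perp$. Choose $v_n\in\G^\perp$ with $Lv_n\to x$, and set
\begin{equation}\label{Correction}
\tilde v_n=v_n+RP(x-Lv_n).
\end{equation}
Then $PL\tilde v_n=Px$ for every $n$. Moreover $L\tilde v_n\to x$, because the linear map $LR$ is defined on a finite dimensional space and is thus continuous. Therefore $v=\tilde v_n$ satisfies \eqref{Goal} for $n$ large. \qed

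\subsection{A remark: infinite dimensional spaces $\W$}

Step 1 does not use the dimension of $\W$. If $\W$ is merely closed, Step 2 still applies with $P(h,w)=(\P_Eh,0)$ and with $E\times\{0\}$ in place of $E\times\W$. Under (H1)--(H5) and \eqref{UC}, we thus obtain a control satisfying $\P_\G u=g_*$, \eqref{Final} and $\norm{\P_\W y-w_*}\leq\varepsilon$. This is \cite[Theorem 2.4]{Erv}.

\section{Exact controllability: Proof of Theorem \ref{Thm-Exact}}\label{Sec-Exact}

This time we correct the final state. On $L^2(0,T;U)$, consider the bounded operators
\[
\Phi u=y_u(T)\in H,\qquad Mu=(\P_\G u,\P_\W y_u)\in\G\times\W.
\]
The map $(\Phi,M)$ has dense range in $H\times\G\times\W$. Indeed, if $(z_T,-g,-w)$ is orthogonal to this range, then \eqref{Duality} gives $\langle u,B^*z-g\rangle=0$ for all $u$. So $B^*z=g$, and $(z_T,g,w)=0$ by \eqref{UC}.

By \eqref{Duality} again, $\Phi^*z_T=B^*z$, where $z$ solves \eqref{Adj} with $w=0$. Thus \eqref{Obs-T} says that $\Phi\Phi^*$ is coercive, and $R=\Phi^*(\Phi\Phi^*)^{-1}$ is a bounded right inverse of $\Phi$.

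Set $h=y_1-S(T)y_0$. Given $m\in\G\times\W$, choose $u_n$ with $(\Phi u_n,Mu_n)\to(h,m)$. The controls
\[
\tilde u_n=u_n+R(h-\Phi u_n)
\]
satisfy $\Phi\tilde u_n=h$ and $M\tilde u_n\to m$. The affine subspace $\{Mu:\Phi u=h\}$ is therefore dense in the finite dimensional space $\G\times\W$, hence equal to it. In particular, there is $u$ with
\[
\Phi u=h,\qquad Mu=\big(g_*,\,w_*-\P_\W(S(\cdot)y_0)\big).
\]
Its trajectory $y=S(\cdot)y_0+y_u$ satisfies $y(T)=y_1$, and \eqref{Constraints} holds. \qed

\section{Null controllability: Proof of Theorem \ref{Thm-Null}}\label{Sec-Null}

We use the standard factorization argument of \cite{Dou,DR}. For $(z_T,g,w)\in H\times\G\times\W$ and $z$ solving \eqref{Adj}, set
\[
\ell(B^*z-g)=-\langle y_0,z(0)\rangle_H-\langle g_*,g\rangle-\langle w_*,w\rangle.
\]
The right-hand side is linear in $(z_T,g,w)$. By \eqref{Obs-0}, its absolute value is at most a constant times $\norm{B^*z-g}$. So $\ell$ is a well-defined bounded linear form on a subspace of $L^2(0,T;U)$. The Riesz theorem, applied in the closure of this subspace, gives $u\in L^2(0,T;U)$ with $\ell(B^*z-g)=\langle u,B^*z-g\rangle$.

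Let $y$ solve \eqref{Eq} with this control. Then \eqref{Duality} becomes
\[
\langle y(T),z_T\rangle_H=\langle u-g_*,g\rangle+\langle y-w_*,w\rangle
\qquad\text{for all }(z_T,g,w)\in H\times\G\times\W.
\]
Varying $z_T$, $g$ and $w$ separately gives $y(T)=0$, $\P_\G u=g_*$ and $\P_\W y=w_*$. \qed

\section{An example}\label{Sec-Example}

We show that \eqref{UC} and \eqref{Obs-Usual} do not imply the conclusion of Theorem \ref{Thm-Null}. Take $H=U=L^2(0,\pi)$, $A=\partial_{xx}$ with Dirichlet boundary conditions, and $B=I$. With $\varphi_k(x)=\sqrt{2/\pi}\,\sin(kx)$, set
\[
g_k(t)=e^{-k^2(T-t)}\varphi_k,\qquad g_*=\sum_{k\geq1}g_k,\qquad \G=\operatorname{Span}\{g_*\},\qquad\W=\{0\}.
\]
The $g_k$ are orthogonal and $0<\norm{g_k}^2\leq1/(2k^2)$, so $g_*$ is a non-zero element of $L^2(0,T;U)$.

The solution of \eqref{Adj} with $w=0$ and $z_T=\sum a_k\varphi_k$ is $z=\sum a_kg_k$. Since $\norm{z(0)}_H\leq\norm{z(t)}_H$ for all $t\in[0,T]$, estimate \eqref{Obs-Usual} holds with $C=T^{-1/2}$. If $z=cg_*$, then $a_k=c$ for all $k$. As $(a_k)$ is square summable, $c=0$ and $z_T=0$. Thus \eqref{UC} holds too.

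Now let $u$ be any control steering $y_0=0$ to $y(T)=0$. Identity \eqref{Duality} with $z_T=\varphi_k$ and $w=0$ gives $\langle u,g_k\rangle=0$ for all $k$. Summing, we get $\langle u,g_*\rangle=0$, so the constraint $\P_\G u=g_*$ cannot be met. By Theorem \ref{Thm-Null}, inequality \eqref{Obs-0} fails, and so does the inequality assumed in \cite[Theorem 1.4]{Erv}.

\section{Further comments}\label{Sec-Further}

\subsection{Controls in a smaller class}

In the proof of Theorem \ref{Thm-Approx}, the domain of $L$ can be replaced by any dense subspace $V$ of $\G^\perp$. Step 1 only uses that $V^\perp=\G$, and Step 2 does not use completeness. Under the hypotheses of Theorem \ref{Thm-Approx}, one can therefore also require that $u-g_*\in V$.

\subsection{Controls of minimal cost}

The variational method of \cite{Erv} selects a particular control and expresses it in terms of an adjoint state. This formula is not part of Theorem \ref{Thm-Approx}, and our proof does not provide it. The existence of an optimal control does follow from the theorem. Under its hypotheses, the pairs $(u,y)$ satisfying \eqref{Eq}, \eqref{Constraints} and \eqref{Final} form a non-empty closed convex subset of $L^2(0,T;U)\times L^2(0,T;H)$, so exactly one of them minimizes $\norm{u}^2+\norm{y}^2$.

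\end{document}
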